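\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}

\title{Exactly symmetric survey estimators with an application to conformal confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conformal shrinkage interval of Zhang and Tuoto (2026) covers small area means at exactly the nominal rate if each direct estimator is symmetrically distributed around its target. We ask whether the sampling design can guarantee this symmetry for every population with values in a known interval. It can if and only if two of the possible samples together contain the whole area, and the same condition is necessary for exact coverage. Fixed-size samples of less than half an area therefore never suffice, whereas Poisson sampling always does, however small the sampling fraction. For Poisson sampling we give an explicit randomised Horvitz--Thompson estimator that is exactly symmetric. With equal probabilities and expected sample size $n$, the minimax excess variance due to symmetry is of order $n^{-4/3}$, so symmetry is free to first order. We identify the sharp constant as the value of an extremal problem for characteristic functions with cubic phase.
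\end{abstract}

\section{Introduction} \label{sec:intro}

Probability sampling can give an estimator properties that hold whatever the population is. The leading example is unbiasedness, which is available whenever every unit has a positive inclusion probability (Horvitz and Thompson, 1952). Some methods of inference need more than this. Building on split-conformal prediction (Vovk et al., 2005; Lei et al., 2018), Zhang and Tuoto (2026) obtain confidence intervals for small area means that need neither a correct regression model nor variance estimates, provided the sampling errors are \emph{symmetric}.

Specifically, let there be $m$ areas, sampled independently of one another. We drop the area index where convenient. An area is a set $U$ of $N$ units, with fixed values $z=(z_l)\in[0,1]^N$ and mean $\theta=N^{-1}\sum_l z_l$. A sample $S\subseteq U$ is drawn by a known design that does not depend on $z$, and a sample is \emph{possible} if it has positive probability. A \emph{direct estimator} $y$ is any real-valued function of $S$, the values $(z_l:l\in S)$, and random numbers generated independently for the area.

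Choose a training set $s_1$ of areas by simple random sampling without replacement (SRSWOR), leaving $r\ge2$ areas outside it, and fix $1\le k\le r-1$. A \emph{regression function} is any rule that computes a prediction $\mu_i$ for each $i\notin s_1$ from the training data and known features, which may include the area label. For $j\notin s_1$, let $q_j$ be the $k$th largest of the scores $|y_i-\mu_i|$, $i\notin s_1\cup\{j\}$. The split \emph{conformal shrinkage interval (CSI)} is
\[
\mathcal C_j=\big[\tfrac12(y_j+\mu_j-q_j),~\tfrac12(y_j+\mu_j+q_j)\big] ,
\]
and we call it \emph{exact} if
\begin{equation} \label{cvr}
\frac1m\sum_{j=1}^m\Pr(\theta_j\in\mathcal C_j\mid j\notin s_1)=\alpha:=1-\frac kr ~.
\end{equation}
The probability is over the survey, the random numbers and the split, with the population held fixed. This is the coverage that Zhang and Tuoto evaluate in their finite population simulations. It is not conditional on the realised direct estimates.

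\subsection{Skewed direct estimators as a motivating problem}

Unbiasedness does not give \eqref{cvr}, even approximately. Suppose each area has one unit with $z_l=1$ and all the other values are $0$. Let all inclusion probabilities equal $f$, let $y_i$ be the Horvitz--Thompson (HT) estimator, and let $\mu_i\equiv0$. With probability at least $1-mf$, every $y_i$ is $0$ and every interval is the single point $0$. The coverage is thus at most $mf$, which can be arbitrarily small even when the sample sizes $Nf$ are large.

Zhang and Tuoto suggest transforming the outcome towards symmetry. Transformations such as those of Hall (1992) remove skewness only asymptotically, and a nonlinear transformation of $y$ is in general no longer centred at the transformed $\theta$.

\subsection{Symmetry by design}

Call a direct estimator \emph{design-symmetric} if
\[
y-\theta\overset{D}{=}\theta-y\qquad\text{for every } z\in[0,1]^N .
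\]
We ask which sampling designs admit such an estimator, and how much variance it must cost. The difficulty is that one rule has to balance the two sides of an unknown point exactly, for all populations at once.

We have not found this question in the literature. The closest work is that of Kagan et al. (1999), who seek the noise of least variance that symmetrises a random variable with a \emph{known} distribution. Optimality theory in survey sampling, from Godambe and Joshi (1965) to the minimax results for bounded outcomes of Aronow and Lopatto (2026), constrains the mean of the error but not its shape. As for intervals, those of Armstrong et al. (2022) have average coverage asymptotically, given approximately normal estimators and their variances. Zheng et al. (2026) bound from below the finite-sample coverage of the latent parameter of a new exchangeable unit, given a correct model for its response. Neither yields the equality \eqref{cvr} for every finite population.

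\subsection{Outline of development}

Section \ref{sec:sym} characterises the designs that allow symmetry, constructs an estimator for Poisson sampling, and determines the asymptotic minimax cost. Section \ref{sec:app} applies the results to the CSI, and Section \ref{sec:final} contains final remarks. All proofs are in Appendix \ref{sec:proof}.

\section{Design-symmetric estimators} \label{sec:sym}

\subsection{Existence}

One case is immediate. Under SRSWOR of exactly half the area, the sample and its complement have the same distribution, and their two means average to $\theta$. The sample mean is then design-symmetric. It turns out that a trace of this pairing is both sufficient and necessary.

\begin{theorem} \label{thm:exist}
Let $m\ge3$, and fix $r$, $k$ and the sampling designs. The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a choice of direct estimators with which the CSI is exact for all populations and all regression functions.
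\item Every area has a design-symmetric estimator.
\item Every area has two possible samples $S$ and $S'$, not necessarily distinct, with $S\cup S'=U$.
\end{enumerate}
The equivalence also holds if only binary populations are considered.
\end{theorem}

Under SRSWOR of $n$ units, condition (c) says that $n\ge N/2$. More generally, if the sample in some area always contains less than half of its units, then no transformation, bias correction or randomisation of the direct estimators makes the CSI exact, even for proportions.

Under \emph{Poisson sampling}, the units are selected independently with probabilities $f_l>0$, so (c) always holds. However, the samples that witness (c) may be extremely improbable, and the estimator in the proof of Theorem \ref{thm:exist} then has an enormous variance. We need a different construction for efficiency.

\subsection{Symmetrised Horvitz--Thompson estimator}

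A distribution is symmetric around $0$ exactly when its characteristic function is real. We arrange this in two parts. The contribution of each sampled unit is perturbed, by a rare large jump, so that the characteristic function of its error is real on a band $[-\delta,\delta]$. One further noise term makes the characteristic function of the total error vanish outside the band. For this term we use the variable $B$ of Bohman (1960), with density
\[
4\pi\cos^2(x/2)/(\pi^2-x^2)^2 .
\]
It is symmetric, it has variance $\pi^2$, and its characteristic function vanishes outside $[-1,1]$.

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{\textit{Algorithm-I. Symmetrised HT estimator under Poisson sampling}} \\ \toprule
\multicolumn{2}{l}{Input: $N$, $\{(z_l,f_l):l\in S\}$, $\delta$ fixed in advance; put $u_j=(4j+1)\pi/(2\delta)$, $j\in\mathbb Z$} \\
1: & for each $l\in S$ with $z_l>0$, independently, do \\
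2: & \quad $a=z_l/N$, \ $b_0=a(1-f_l)/f_l$, \ $b=b_0(1+\delta^2b_0^2)$; \\[3pt]
3: & \quad $P_*=\dfrac{b_0\cos\delta a}{b\cos\delta b}$, \ $P_j=\dfrac{2b_0\cos\delta a}{\delta}\Big(\dfrac1{u_j^2-b^2}-\dfrac1{u_j^2-a^2}\Big)$; \\[10pt]
4: & \quad let $\xi_l$ be $b$ with probability $P_*$, $-u_j$ with probability $P_j$, and $0$ otherwise; \\
5: & end for; let $\xi_l=0$ if $z_l=0$; draw $B$ independently; \\
\multicolumn{2}{l}{Output: $y=\sum_{l\in S}(z_l/N+\xi_l)+B/\delta$} \\ \bottomrule
\end{tabular}
\end{center}

\begin{theorem} \label{thm:HT}
Under Poisson sampling with $0<f_l\le\frac12$, let $0<\delta\le\frac13N\min_lf_l$ and $\hat y=\sum_{l\in S}z_l/(Nf_l)$. Algorithm-I is well defined, and its output is design-symmetric and has a density. Moreover, $\E(y\mid S)=\hat y$ and
\[
\V(y)-\V(\hat y)=\E(y-\hat y)^2\le2\delta\sum_{l\in U}f_l\Big(\frac{z_l}{Nf_l}\Big)^3+\frac{\pi^2}{\delta^2} ~.
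\]
In particular, if $f_l\equiv n/N$ and $n\ge267$, the choice $\delta=(\pi n)^{2/3}$ gives $\E(y-\hat y)^2\le6.5\,n^{-4/3}$.
\end{theorem}

A unit with $f_l>\frac12$ is easily accommodated. Take $\xi_l=z_l/N$ with probability $(1-f_l)/f_l$ and $\xi_l=0$ otherwise, which makes its error symmetric by itself.

\subsection{Cost of symmetry}

Consider now \emph{Bernoulli sampling}, where $f_l\equiv f=n/N$. The natural benchmark is
\[
V(z)=\frac{1-f}{n}\cdot\frac1N\sum_{l\in U}(z_l-\theta)^2 ,
\]
which is, up to the factor $N/(N-1)$, the variance of the sample mean under SRSWOR of $n$ units. The proof below shows that an unbiased estimator can attain $V(z)+O(n^{-3/2})$ uniformly in $z$. Define the cost of symmetry as
\[
R(n,N)=\inf_{y\text{ design-symmetric}}~\sup_{z\in[0,1]^N}\big\{\E(y-\theta)^2-V(z)\big\} .
\]
Its limit involves the universal constant
\begin{equation} \label{airy}
c_*=\inf\big\{\E\eta^2:~e^{-\ii u^3/6}\,\E e^{\ii u\eta}\text{ is real for all }u\in\mathbb R\big\} ,
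\end{equation}
where the infimum is over real random variables $\eta$. The function $e^{\ii u^3/6}$ is the Fourier transform of a rescaled Airy function, which takes both signs. Thus $c_*$ is the least variance of a probability distribution that has the same phase, modulo $\pi$.

\begin{lemma} \label{lem:c}
We have $0.55<\frac{\pi^2}{4}(3\pi)^{-2/3}\le c_*\le3\cdot2^{-2/3}<1.89$.
\end{lemma}

\begin{theorem} \label{thm:cost}
Under Bernoulli sampling, let $n\to\infty$ and $f\to f_0\in[0,\frac12)$. Then
\[
n^{4/3}R(n,N)\longrightarrow c_*\,\kappa^{2/3}\qquad\text{where}\qquad\kappa=\frac{(1-f_0)(1-2f_0)}{6\sqrt3} ~.
\]
\end{theorem}

The order of the excess variance in Theorem \ref{thm:HT} is therefore no artefact of the construction. To interpret the limit, note that an efficient difference estimator has a third cumulant of up to about $\kappa n^{-2}$. The worst case is a binary population with $\theta=(3-\sqrt3)/6\approx0.21$. Adding $\kappa^{1/3}n^{-2/3}\eta$ cancels the resulting cubic phase, and the remaining asymmetry can be removed exactly at a smaller cost.

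The lower bound does not follow from the third cumulant alone, since a sufficiently rare and large jump cancels a third cumulant with arbitrarily little variance. The proof uses symmetry at frequencies of order $n^{2/3}$, where the characteristic function of the sampling error is exponentially small, and recovers the phase by a shift of contour.

\section{Application} \label{sec:app}

Under Poisson sampling, the CSI no longer needs any assumption on the errors.

\begin{coro} \label{coro:poisson}
Let each area be sampled as in Theorem \ref{thm:HT}, and let $y_i$ be given by Algorithm-I. Then \eqref{cvr} holds for every population, every regression function and all expected sample sizes.
\end{coro}

No variance is estimated, and the areas need not be exchangeable. For given $\mu_i$, replacing the HT estimators by the $y_i$ moves each endpoint of the CSI by at most $\max_i|y_i-\hat y_i|$. With $m$ fixed and Bernoulli samples of expected size $n$, this is $O_p(n^{-2/3})$, against standard errors of order $n^{-1/2}$.

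For the usual fixed-size samples, Theorem \ref{thm:exist} rules out exactness. One can nevertheless come very close, because a simple random sample contains a slightly smaller Bernoulli sample with high probability.

\begin{coro} \label{coro:srs}
Let area $i$ be sampled by SRSWOR of $n_i\ge2$ units. There are direct estimators with which the left side of \eqref{cvr} differs from $\alpha$ by at most
\[
\frac2m\sum_{i=1}^m\exp\big(-n_i^{1/3}/2\big) ,
\]
for every population and every regression function. In an area where $n\to\infty$ and $n/N\to f_0<\frac12$, the estimator can be chosen with mean squared error at most $V(z)+O(n^{-4/3})$, uniformly in $z$.
\end{coro}

\section{Final remarks} \label{sec:final}

The symmetry required by the CSI can be supplied by the design, with no first-order loss of efficiency. The second-order loss decays slowly, however. For $f_0=0$ and $n=1000$, the limit in Theorem \ref{thm:cost} amounts to between about $7\%$ and $24\%$ of $V(z)$ at the least favourable proportion, and the bound for Algorithm-I is several times larger. In areas with very small samples the coverage remains exact, but the added noise can dominate the sampling error. The estimates are also randomised and may fall outside $[0,1]$, although intersecting the intervals with $[0,1]$ does not change their coverage.

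Known bounds on the values cannot be dispensed with. If $f_l<\frac12$ and $z_l\to\infty$, then $y$ is unaffected with probability more than $\frac12$, so its median cannot follow $\theta$.

We have characterised $c_*$ and bounded it, but we have not solved \eqref{airy}. The sharp cost under unequal probabilities also remains open.

\appendix
\section{Proofs} \label{sec:proof}

\noindent Proof of Theorem \ref{thm:exist}.
\begin{proof}
\emph{(b) implies (a).} This is the reflection argument of Zhang and Tuoto (2026). By adding independent centred normal noise, we may assume that each $y_i$ has a density. Condition on $s_1$ and the training data. We have $\theta_j\in\mathcal C_j$ if and only if $|2\theta_j-y_j-\mu_j|\le q_j$. Since $y_j$ is independent of $q_j$ and distributed as $2\theta_j-y_j$, this event has the same probability as $|y_j-\mu_j|\le q_j$. Almost surely, the latter fails for exactly $k$ of the $r$ areas outside $s_1$. The left side of \eqref{cvr} is the expected proportion of these $r$ areas that are covered, so it equals $1-k/r$.

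\emph{(c) implies (b).} Put $a=2N^{-1}\sum_{l\in S}z_l$ and $a'=2N^{-1}\sum_{l\notin S}z_l$. These lie in $[0,2]$, they sum to $2\theta$, and they can be computed from $S$ and $S'$ respectively. For some $\epsilon\in(0,1)$, the random numbers give disjoint events $E$ and $E'$, each of probability $\epsilon/2$, on which the sample is $S$ and $S'$ respectively. Let $g$ be a centred Laplace density, with scale so large that $g(x-c)\ge(1-\epsilon)g(x)$ for all $x$ and all $c\in[0,2]$. On $E$, draw $y$ from the density $\{g(x-a)-(1-\epsilon)g(x)\}/\epsilon$. On $E'$, do the same with $a'$. Otherwise, draw $y$ from $g$. The density of $y$ is then $\frac12\{g(x-a)+g(x-a')\}$, which is symmetric around $\theta$.

\emph{(a) implies (c).} We use binary populations only. Fix the populations and write $e_h=y_h-\theta_h$. We first show that $W=e_i+e_j$ is symmetric for any $i\ne j$.

Choose positive numbers $\rho_1,\dots,\rho_m$, distinct except that $\rho_i=\rho_j$, of which exactly $k-1$ exceed $\rho_i$. For real $x$ and $D$, let $d_i=D\rho_i+x$ and $d_h=D\rho_h$ for $h\ne i$. The constants $\mu_h=\theta_h-d_h$ form a regression function. Area $h$ has score $|d_h+e_h|$, and it is missed when $|d_h-e_h|>q_h$.

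Let $D\to\infty$. The number of misses outside $s_1$ is eventually $k$, unless $i$, $j$ and the $k-1$ areas with larger $\rho_h$ all lie outside $s_1$. That exceptional event has positive probability, since $r\ge k+1$. On it, the number of misses is eventually $k-1+1\{W<x\}+1\{W<-x\}$. By bounded convergence, exactness forces $\Pr(W<x)+\Pr(W<-x)=1$ for all $x$, so $W$ is symmetric.

There are finitely many binary populations, so we can fix $t\in(0,\pi)$ such that $\phi_h=\E e^{\ii te_h}$ has positive real part for all of them and all $h$. Since $\phi_i\phi_j$ is real, $\arg\phi_i+\arg\phi_j=0$ whenever $i\ne j$. As $m\ge3$, every $\phi_h$ is real and positive.

Now consider one area. Put $G(z)=\E e^{\ii ty}$ and $\omega=e^{2\ii t/N}\ne1$. We have shown that
\[
G(z)=\overline{G(z)}\prod_{l\in U}\omega^{z_l}\ne0\qquad\text{for }z\in\{0,1\}^N .
\]
The rest is a degree argument in the spirit of Smolensky (1987). Both $G$ and $\overline G$ are sums over the possible samples, in which each term depends only on the values in that sample. Write $\overline G$ as a multilinear polynomial. Among its nonzero terms, choose $c\prod_{l\in A}z_l$ with $A$ maximal under inclusion. Then $A$ is contained in a possible sample $S$. Define
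\[
\Delta_lh=h|_{z_l=1}-h|_{z_l=0}\qquad\text{and}\qquad\Delta'_lh=\omega^{-1}h|_{z_l=1}-h|_{z_l=0} .
\]
By maximality, $\prod_{l\in A}\Delta_l\overline G=c$, and hence $\prod_{l\in A}\Delta'_lG=c\prod_{l\notin A}\omega^{z_l}$. It follows that
\[
\prod_{l\notin A}\Delta_l\prod_{l\in A}\Delta'_l\,G=c(\omega-1)^{N-|A|}\ne0 .
\]
Operators for different units commute, and $\Delta_l$ annihilates any term that does not depend on $z_l$. So some possible sample $S'$ contains $U\setminus A$, and $S\cup S'=U$.
\end{proof}

\noindent Proof of Theorem \ref{thm:HT}.
\begin{proof}
The functions $\sin(tu_j)$, $j\in\mathbb Z$, form an orthogonal basis of $L^2[0,\delta]$, with $\sin\delta u_j=1$ and $\cos\delta u_j=0$. Expanding $\sin tx$ in this basis gives an interpolation formula of the type used by Boas (1937):
\[
\frac{\sin tx}{x\cos\delta x}=\frac2\delta\sum_j\frac{\sin tu_j}{u_j^2-x^2}\qquad\text{for }|t|\le\delta,\quad0<x<\frac\pi{2\delta} ~.
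\]
The series converges uniformly in $t$, so the identity holds pointwise.

Fix a unit with $z_l>0$. Put $\rho=\delta b_0\le\frac13$ and $\beta=\delta b=\rho(1+\rho^2)\le\frac{10}{27}$. Since $f_l\le\frac12$, we have $a\le b<\pi/(2\delta)$, so $P_*>0$ and $P_j\ge0$. Taking $x=b$ and $x=a$ above gives
\begin{equation} \label{interp}
\sum_jP_j\sin tu_j=P_*\sin tb-\frac{b_0}a\sin ta\qquad\text{for }|t|\le\delta .
\end{equation}
The Taylor coefficients of $\sec+\tan$ are the proportions of alternating permutations, so they are at most $\frac12$ from the second order onwards. Therefore
\[
\sec\beta+\tan\beta\le1+\beta+\frac{\beta^2}{2(1-\beta)}\le1+\beta+\rho^2=(1+\rho)(1+\rho^2) .
\]
By \eqref{interp} at $t=\delta$, and $\tan\delta a\ge\delta a$,
\[
P_*+\sum_jP_j=b_0\cos\delta a\,\Big(\frac{\sec\beta+\tan\beta}b-\frac{\tan\delta a}a\Big)\le\frac{b_0}b(1+\rho^2)=1 ,
\]
so the algorithm is well defined.

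By \eqref{interp}, $\E\sin t\xi_l=\{(1-f_l)/f_l\}\sin ta$ for $|t|\le\delta$. The error $X_l$ of the unit is $\xi_l$ if $l\in S$ and $-a$ otherwise, so $\E\sin tX_l=0$ for $|t|\le\delta$. Now $y-\theta=\sum_lX_l+B/\delta$ is a sum of independent terms. Its characteristic function is real on $[-\delta,\delta]$ and zero elsewhere. Hence $y$ is design-symmetric and has a density.

Since $P_j=O(j^{-4})$, we may differentiate \eqref{interp} twice. The first derivative at $0$ gives $\E\xi_l=b_0$, so $\E(a+\xi_l)=a/f_l$ and $\E(y\mid S)=\hat y$. The second derivative at $\delta$ gives $\sum_jP_ju_j^2\le P_*b^2\sin\beta$. Thus
\[
\E\xi_l^2\le P_*b^2(1+\sin\beta)\le b_0b(\sec\beta+\tan\beta)\le b_0^2(1+\rho)(1+\rho^2)^2\le b_0^2(1+2\rho) ,
\]
and $\V(\xi_l)\le2\delta b_0^3\le2\delta\{z_l/(Nf_l)\}^3$. The bound follows from $\E(y-\hat y)^2=\sum_lf_l\V(\xi_l)+\pi^2/\delta^2$.

With equal probabilities the bound is at most $2\delta/n^2+\pi^2/\delta^2$. This equals $3\pi^{2/3}n^{-4/3}$ at $\delta=(\pi n)^{2/3}$, a choice which satisfies $\delta\le n/3$ when $n\ge27\pi^2$.
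\end{proof}

\noindent Proof of Lemma \ref{lem:c}.
\begin{proof}
At $u=(3\pi)^{1/3}$, the constraint in \eqref{airy} says that $\E\cos u\eta=0$. The inequality $\cos x\ge\pi/4-x^2/\pi$ then gives $u^2\E\eta^2\ge\pi^2/4$.

For the upper bound we use a Gaussian wave packet with cubic phase, familiar from optics. Let $X\sim\text N(0,v)$ have density $g$, and put $\psi(x)=g(x)^{1/2}e^{2\ii x^3/3}$. Let $\eta_1$ be independent of $X$, with density $(2\pi)^{-1}|\int\psi(x)e^{-\ii px}dx|^2$ at $p$. By Parseval's identity,
\[
\E e^{\ii u\eta_1}=\int\psi(x+\tfrac u2)\overline{\psi(x-\tfrac u2)}\,dx=e^{\ii u^3/6-u^2/(8v)}\,\E e^{2\ii uX^2} .
\]
So $\eta=\eta_1-2X^2$ has characteristic function $e^{\ii u^3/6-u^2/(8v)}(1+16v^2u^2)^{-1/2}$. It satisfies the constraint, and $\E\eta^2=1/(4v)+16v^2$. Take $v=2^{-7/3}$.
\end{proof}

\noindent Proof of Theorem \ref{thm:cost}, lower bound.
\begin{proof}
Take design-symmetric estimators $y$ with $\sup_z\{\E(y-\theta)^2-V(z)\}=R_n$, and suppose that $n^{4/3}R_n\to c<\infty$ along a subsequence. They are unbiased. We must show that $c\ge c_*\kappa^{2/3}$.

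\emph{Step 1: reduction to a difference estimator.} Let $I_l=1\{l\in S\}$. Write $\E_p$ for expectation when the $z_l$ are themselves independent Bernoulli$(p)$ variables, and put
\[
\hat y_p=p+\frac1n\sum_lI_l(z_l-p),\qquad\text{so that}\qquad\hat y_p-\theta=\frac1n\sum_l(I_l-f)(z_l-p) .
\]
We follow Godambe and Joshi (1965). The difference $y-\hat y_p$ has mean zero given $z$, so it is orthogonal to $\sum_l(z_l-p)$. It does not involve the unsampled values, so it is orthogonal to $\sum_l(1-I_l)(z_l-p)$. Hence it is orthogonal to $\hat y_p-\theta$. Since $\E_p(\hat y_p-\theta)^2=(1-f)p(1-p)/n\ge\E_pV(z)$, we obtain
\begin{equation} \label{GJ}
\E_p(y-\hat y_p)^2\le R_n\qquad\text{for all }p .
\end{equation}

\emph{Step 2: an analytic function.} Let $p_0=(3-\sqrt3)/6$ and $L(\zeta)=\log(1-p_0+p_0e^\zeta)$. This is analytic for $|\operatorname{Im}\zeta|<\pi$, and $L'''(0)=1/(6\sqrt3)$. Fix $u>0$, put $t=un^{-1/3}$, and consider the rectangle
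\[
Q=\{\zeta=s+\ii\beta:~|s|\le1,~-(1-f)t\le\beta\le0\} .
\]
With $I$ a Bernoulli$(f)$ variable, define
\[
H(\zeta)=\E_{p_0}\exp\{\zeta N\theta+\ii tn(y-\theta)\}\qquad\text{and}\qquad\Lambda_\pm(\zeta)=N\,\E L\big(\zeta\pm\ii t(I-f)\big) .
\]
The function $H$ is entire, and design-symmetry makes it real on the real axis. The sum $\Lambda_++\Lambda_-$ is also real there. We have $\E(I-f)^3=f(1-f)(1-2f)$ and $\E|I-f|^5\le f$. Taylor expansion therefore gives, uniformly on $Q$,
\begin{equation} \label{odd}
\tfrac12(\Lambda_+-\Lambda_-)(\zeta)=-\tfrac{\ii}{6}u^3(1-f)(1-2f)L'''(\zeta)+o(1) .
\end{equation}

In $H$, condition on $S$ and integrate out the unsampled values, each of which contributes the factor $e^{L(\zeta-\ii ft)}$. For a sampled value, the factor $e^{sz_l}$ contributes $e^{L(s)}$ and changes $p_0$ to $p(s)=L'(s)$. With $\gamma=L(s)-L(\zeta-\ii ft)$, this yields
\begin{equation} \label{tilt}
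H(\zeta)e^{-\Lambda_+(\zeta)}=e^{n\{L(s)-L(\zeta+\ii(1-f)t)\}}\;\E_{p(s)}\exp\Big\{(|S|-n)\gamma+\ii(\beta-ft)\sum_{l\in S}z_l+\ii tny\Big\} .
\end{equation}
For small real $b$ we have $\operatorname{Re}L(s+\ii b)=L(s)+O(b^2)$. So on $Q$ the first factor has modulus $\exp O(n^{1/3})$, and $\operatorname{Re}\gamma=O(t^2)$. For real $x=O(t^2)$,
\begin{equation} \label{mgf}
\E e^{x(|S|-n)}\le\exp\{n(e^x-1-x)\}=\exp O(nt^4)=O(1) .
\end{equation}
Hence $|He^{-\Lambda_+}|\le\exp O(n^{1/3})$ on $Q$.

On the lower side of $Q$, the first factor in \eqref{tilt} equals $1$, and $\gamma=L(s)-L(s-\ii t)=\ii tp(s)+O(t^2)$. The exponent inside the expectation is then $\ii tn(y-\hat y_{p(s)})+O(t^2)(|S|-n)$. The last term is negligible, by $|e^w-1|\le|w|e^{|w|}$, the Cauchy--Schwarz inequality, \eqref{mgf} and $t^4\,\V(|S|)\to0$. Thus, uniformly on the lower side,
\begin{equation} \label{lower}
H(\zeta)e^{-\Lambda_+(\zeta)}=\E_{p(s)}\exp\{\ii un^{2/3}(y-\hat y_{p(s)})\}+o(1) .
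\end{equation}

\emph{Step 3: shifting the contour.} Let $g(\zeta)=(2\pi)^{-1/2}n^{1/4}\exp(-\sqrt n\,\zeta^2/2)$. Apply Cauchy's theorem on $Q$ to
\[
He^{-(\Lambda_++\Lambda_-)/2}g=He^{-\Lambda_+}\cdot e^{(\Lambda_+-\Lambda_-)/2}\cdot g .
\]
The integral along the upper side is real. The integrals along the vertical sides tend to $0$, since the integrand there is at most $\exp\{O(n^{1/3})-\sqrt n/2\}$ in modulus.

On the lower side, the first two factors on the right are bounded. Also $g(s+\ii\beta)=g(s)\exp\{\sqrt n(\beta^2/2-\ii s\beta)\}$ with $n^{1/4}\beta\to0$, so $\int|g(s+\ii\beta)-g(s)|\,ds\to0$. As the density $g$ concentrates at $0$, \eqref{odd} allows us to replace the middle factor by $e^{-\ii\kappa u^3/6}$.

Draw $s$ from $g$ conditioned on $[-1,1]$, and let $\eta_n=n^{2/3}(y-\hat y_{p(s)})$ under $\E_{p(s)}$. The distribution of $\eta_n$ does not depend on $u$. By \eqref{lower} we have shown that
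\[
\operatorname{Im}\big\{e^{-\ii\kappa u^3/6}\,\E e^{\ii u\eta_n}\big\}\to0
\]
for every $u>0$, and hence for every real $u$. By \eqref{GJ}, $\E\eta_n^2\le n^{4/3}R_n$. So a further subsequence converges in distribution to some $\eta_\infty$ with $\E\eta_\infty^2\le c$. The variable $\kappa^{-1/3}\eta_\infty$ satisfies the constraint in \eqref{airy}, and therefore $c\ge c_*\kappa^{2/3}$.
\end{proof}

For the upper bound we shall estimate a characteristic function without bias, in such a way that the estimate is always itself a characteristic function. The tool is the following lemma. The idea of keeping unbiased estimates within a permitted range is that of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

\begin{lemma} \label{lem:factory}
For any $C,\epsilon>0$ there is a $\lambda>0$ with the following property. For distributions $F$ on $[0,1]$, let $\Phi(F)=\sum_{d\ge0}\int h_d\,dF^{\otimes d}$, where $h_d$ is a continuous map from $[0,1]^d$ to a Banach space and $\|h_d\|\le C^{d+1}/d!$. From a Poisson$(\lambda)$ number of independent draws from $F$, one can compute an unbiased estimator $\hat\Phi$ of $\Phi(F)$ that always lies within $\epsilon$ of $\Phi(F')$ for some distribution $F'$.
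\end{lemma}

\begin{proof}
By subtracting a constant and enlarging $C$, we may assume that $\Phi(F_0)=0$ for some $F_0$. Let $M$ be the number of draws. Let $U_d$ be the average of $h_d$ over the $d$-tuples of draws with distinct indices, and $V_d$ its average over all $d$-tuples. For an integer $M_0$ to be chosen, put
\[
\hat\Phi=\sum_{d\ge0}U_d\,\frac{1\{M\ge\max(d,M_0)\}}{\Pr\{M\ge\max(d,M_0)\}} ~.
\]
This is unbiased, and it equals $\Phi(F_0)$ if $M<M_0$. If $M\ge M_0$, we compare it with $\sum_dV_d$, which is the value of $\Phi$ at the empirical distribution.

For $\lambda\ge2C$ we have $\Pr(M\ge d)\ge e^{-2C}(2C)^d/d!$. If also $\Pr(M\ge M_0)\ge\frac12$, the $d$th terms of both series have norm at most $2Ce^{2C}2^{-d}$. Choose $d_0$ so that the terms with $d>d_0$ contribute at most $\epsilon/2$ in all. For $d\le M$ we have $\|U_d-V_d\|\le d^2\sup\|h_d\|/M$. Choosing first $M_0\ge d_0$ large and then $\lambda$ large makes the terms with $d\le d_0$ differ by at most $\epsilon/2$ in all.
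\end{proof}

\noindent Proof of Theorem \ref{thm:cost}, upper bound.
\begin{proof}
Fix $T>0$, and fix $\eta$ with finite variance that satisfies the constraint in \eqref{airy}. Differentiating the constraint at $0$ gives $\E\eta=0$.

\emph{Step 1: a stable family of characteristic functions.} Let $\|\varphi\|=\sum_{j\le4}\sup_{|u|\le T}|\varphi^{(j)}(u)|$. Let $\mathcal B$ be the real Banach space of $C^4$ functions on $[-T,T]$ with $\varphi(-u)=\overline{\varphi(u)}$ and $\varphi(0)=0$.

Let $w$ be the density of $(B+B')/T$, where $B'$ is uniform on $[-1,1]$ and independent of $B$. Its variance is at most $11/T^2$, its characteristic function $\hat w$ is real and vanishes outside $[-T,T]$, and $w(x)$ lies between two positive multiples of $(1+|x|)^{-4}$. Any $\varphi\in\mathcal B$ has a Hermitian $C^4$ extension of comparable norm, supported in $[-2T,2T]$. By four integrations by parts, the extension is the Fourier transform of a real function that is $O(\|\varphi\|(1+|x|)^{-4})$. Convolving with $w$, we see that $\hat w\varphi$ is the transform of a real function bounded in absolute value by $C_T\|\varphi\|w$, where $C_T$ depends only on $T$.

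Choose a real odd Schwartz function $\nu$ with $\int\nu(x)\sin ux\,dx=u^3/6$ on $[-T,T]$, and put $\rho(u)=\int(1-\cos ux)|\nu(x)|\,dx$. For $|b|\le2$, the compound Poisson distribution with jump intensity $|b\nu|+b\nu$ has an atom of at least $\exp(-2\int|\nu|)$ at $0$. On $[-T,T]$ its characteristic function is
\[
\psi_b(u)=\exp\{\ii bu^3/6-|b|\rho(u)\} .
\]
Its convolution with $w$ is at least $\exp(-2\int|\nu|)\,w$. Hence, for all small enough $\epsilon>0$, the following holds:
\begin{quote}
$(*)$ If $\varphi-1\in\mathcal B$ and $\|\varphi-\psi_b\|\le3\epsilon$ for some $|b|\le2$, then $\hat w\varphi$ is the characteristic function of a probability density, whose second moment is at most $11/T^2+|b|\rho''(0)+3\epsilon$.
\end{quote}
Fix such an $\epsilon$. Let $P(b,u)$ be a Bernstein polynomial in $b\in[-2,2]$ for the continuous $C^4$-valued map $b\mapsto e^{-|b|\rho}$. Take its degree so large that $\|e^{\ii bu^3/6}P(b,u)-\psi_b(u)\|\le\epsilon$ for all $|b|\le2$. It is real and even in $u$, and $P(b,0)=1$.

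\emph{Step 2: dividing the sample.} For a constant $\lambda$ to be chosen, consider three independent samples from $U$. The \emph{pilot} and the \emph{auxiliary} sample consist of Poisson$(\sqrt n)$ and Poisson$(\lambda)$ numbers of uniform draws with replacement. The \emph{main} sample is Bernoulli with indicators $I'_l$ and rate $f'$, where $1-f=(1-f')e^{-(\sqrt n+\lambda)/N}$. Their union is a Bernoulli sample with rate $f$. We can therefore generate all three from $S$, using their conditional distribution given the union. Note that $n'=Nf'=n-O(\sqrt n)$.

Let $\hat\theta$ be the mean of the pilot, and let $\hat a$ be $(1-f_0)(1-2f_0)$ times the third central moment of its empirical distribution. Both are $0$ if the pilot is empty. Put
\[
a(F)=(1-f_0)(1-2f_0)\int(x-\hat\theta)^3\,dF(x) .
\]
If $F_z$ is the distribution of the population values, then $\E(\hat\theta-\theta)^2=O(n^{-1/2})$ and $\E|a(F_z)-\hat a|\to0$, uniformly in $z$.

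We also have $|\hat a|\le\kappa$. Indeed, let $X\in[0,1]$ be nondegenerate, and put $Y=X-\E X$, $b=1-\E X$ and $c=\V(X)/b\le1-b$. Then $\E(b-Y)(Y+c)^2\ge0$ gives $\E Y^3\le bc(b-c)\le1/(6\sqrt3)$, and the same applies to $1-X$. In particular, $|a(F)-\hat a|\le2$ for every $F$.

Following the idea of training on a subsample (Sanguiao Sande and Zhang, 2020), let
\[
\tilde y=\hat\theta+\frac1{n'}\sum_lI'_l(z_l-\hat\theta) .
\]
This is unbiased given the pilot, and uniformly in $z$,
\[
\E(\tilde y-\theta)^2=\frac{1-f'}{n'}\Big\{\frac1N\sum_l(z_l-\theta)^2+\E(\hat\theta-\theta)^2\Big\}=V(z)+O(n^{-3/2}) .
\]

\emph{Step 3: cancelling the phase.} Condition on the pilot. For large $n$ and $|u|\le T$, the characteristic function of $n^{2/3}(\tilde y-\theta)$ is a positive number times $\exp\{\ii\int\vartheta(x,u)\,dF_z(x)\}$, where
\[
\vartheta(x,u)=N\operatorname{Im}K\big(\ii u(x-\hat\theta)n^{2/3}/n'\big)\qquad\text{and}\qquad K(\zeta)=\log\{1+f'(e^\zeta-1)\}-f'\zeta .
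\]
The function $K$ is analytic and $O(f')$ on $|\zeta|\le\frac12$, with $K'(0)=0$ and $K'''(0)=f'(1-f')(1-2f')$. Its Taylor series shows that
\[
\Big\|\int\vartheta(x,u)\,dF(x)+a(F)u^3/6\Big\|\to0 ,
\]
uniformly over all distributions $F$ on $[0,1]$ and all pilots. Define
\[
\Phi(F)(u)=\exp\Big\{-\ii\int\vartheta(x,u)\,dF(x)-\ii\hat au^3/6\Big\}\,P\big(a(F)-\hat a,u\big) .
\]
For large $n$, this is within $2\epsilon$ of $\psi_{a(F)-\hat a}$ for every $F$.

Now $\Phi(F)$ is the exponential of a bounded affine function of $F$, multiplied by a polynomial of fixed degree in another such function. Expanding both shows that $\Phi-1$ has the form required in Lemma \ref{lem:factory}, with values in $\mathcal B$. Whatever $\lambda$ is, for large $n$ we can take a constant $C$ that depends only on $T$ and $P$. Choose $\lambda$ from the lemma for this $C$ and $\epsilon$. The auxiliary sample then gives an unbiased estimator $\hat\Phi$ of $\Phi(F_z)$, with $\hat\Phi-1\in\mathcal B$, which is always within $3\epsilon$ of some $\psi_b$ with $|b|\le2$.

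By $(*)$, we can draw $Z$ with characteristic function $\hat w\hat\Phi$. Given the pilot only, $Z$ has characteristic function $\hat w\Phi(F_z)$ and is independent of $\tilde y$. Draw $\eta$ independently and, using the real cube root, set
\[
y=\tilde y+n^{-2/3}\big(\hat a^{1/3}\eta+Z\big) .
\]
Given the pilot, the characteristic function of $n^{2/3}(y-\theta)$ vanishes outside $[-T,T]$. Inside, the phases of its three factors cancel exactly, so it is real. Hence $y$ is design-symmetric. The three terms of $y-\theta$ are conditionally independent and the first two are centred. Applying $(*)$ to $\Phi(F_z)$, we get, uniformly in $z$,
\[
n^{4/3}\{\E(y-\theta)^2-V(z)\}\le\kappa^{2/3}\,\E\eta^2+11/T^2+3\epsilon+o(1) .
\]
Let $n\to\infty$, then $\epsilon\to0$, then $T\to\infty$, and finally $\E\eta^2\to c_*$.
\end{proof}

\noindent Proof of Corollaries \ref{coro:poisson} and \ref{coro:srs}.
\begin{proof}
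The estimators of Theorem \ref{thm:HT} are design-symmetric and have densities. The first part of the proof of Theorem \ref{thm:exist} therefore gives Corollary \ref{coro:poisson}.

For Corollary \ref{coro:srs}, draw $M$ from the binomial distribution with $N$ trials and mean $n-n^{2/3}$. By Bernstein's inequality, $\Pr(M>n)\le\epsilon_n=\exp(-n^{1/3}/2)$. If $M\le n$, take $M$ of the sampled units by SRSWOR, and apply an estimator that has a density and is design-symmetric under Bernoulli sampling with expected size $n-n^{2/3}$. Otherwise use the sample mean plus $B/n$.

The resulting $y$ has a density, and it can be coupled with the design-symmetric estimator so that they agree when $M\le n$. The total variation distance between $y$ and $2\theta-y$ is thus at most $2\epsilon_n$. This bounds the error in the reflection step for that area, and averaging over the areas gives the coverage bound.

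Finally, use the estimator constructed for Theorem \ref{thm:cost}. Replacing $n$ by $n-n^{2/3}$ changes $V(z)$ by $O(n^{-4/3})$, and the event $M>n$ adds $O(\epsilon_n)$ to the mean squared error.
\end{proof}

\begin{thebibliography}{99}

\bibitem{akp} Armstrong, T.B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \textit{Econometrica}, 90:2567-2602.

\bibitem{al} Aronow, P.M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

\bibitem{boas} Boas, R.P. (1937). The derivative of a trigonometric integral. \textit{Journal of the London Mathematical Society}, 12:164-165.

\bibitem{bohman} Bohman, H. (1960). Approximate Fourier analysis of distribution functions. \textit{Arkiv f\"or Matematik}, 4:99-157.

\bibitem{gj} Godambe, V.P. and Joshi, V.M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. \textit{Annals of Mathematical Statistics}, 36:1707-1722.

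\bibitem{hall} Hall, P. (1992). On the removal of skewness by transformation. \textit{Journal of the Royal Statistical Society, Series B}, 54:221-228.

\bibitem{ht} Horvitz, D.G. and Thompson, D.J. (1952). A generalization of sampling without replacement from a finite universe. \textit{Journal of the American Statistical Association}, 47:663-685.

\bibitem{kagan} Kagan, A., Mallows, C.L., Shepp, L.A., Vanderbei, R.J. and Vardi, Y. (1999). Symmetrization of binary random variables. \textit{Bernoulli}, 5:1013-1020.

\bibitem{ko} Keane, M.S. and O'Brien, G.L. (1994). A Bernoulli factory. \textit{ACM Transactions on Modeling and Computer Simulation}, 4:213-219.

\bibitem{lei} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. \textit{Journal of the American Statistical Association}, 113:1094-1111.

\bibitem{np} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \textit{Annals of Applied Probability}, 15:93-115.

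\bibitem{sz} Sanguiao Sande, L. and Zhang, L.-C. (2020). Design-unbiased statistical learning in survey sampling. arXiv:2003.11423.

\bibitem{smol} Smolensky, R. (1987). Algebraic methods in the theory of lower bounds for Boolean circuit complexity. \textit{Proceedings of the 19th ACM Symposium on Theory of Computing}, 77-82.

\bibitem{vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \textit{Algorithmic Learning in a Random World}. Springer.

\bibitem{zt} Zhang, L.-C. and Tuoto, T. (2026). Conformal confidence intervals with an application to small area estimation. arXiv:2608.02766.

\bibitem{zzz} Zheng, M., Zhou, W. and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

\end{thebibliography}
\end{document}
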